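# Minimax Deep Fair Learning: Optimal Joint Excess-Risk Rates via Decoupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair representations are learned from finite samples, so their guarantees depend on how accurately a population objective can be minimized. For Deep Fair Learning (DFL), which trains an encoder and a head with cross-entropy and distance-covariance terms, Shi et al. (2025) gave a joint excess-risk bound under Hölder smoothness. We prove a polynomially faster rate under the same assumptions, for every smoothness and dimension, and for both independence and separation. The rate is attained by joint empirical minimization over suitable ReLU classes. With at least three classes, at least two features and large enough Hölder radii, it is minimax optimal up to logarithms at every smoothness level. For binary targets and atomless features we also determine the minimax rate, which can be faster. The analysis rests on an exact decomposition of the joint excess risk into a predictive part and a penalty part. The decomposition also shows that the oracle's predictions do not depend on the fairness weight.

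## 1 Introduction

Automated decisions about people are often computed from learned features, and those features can reveal group membership. Fair representation learning limits this by penalizing dependence between the features and a sensitive attribute. Deep Fair Learning (Shi et al., 2025) measures dependence by distance covariance and trains the encoder together with a classification head. A weight $\lambda>0$ penalizes dependence on the sensitive attribute, and a weight $\mu\ge0$ rewards dependence on the label.

The guarantees for the fitted model start from a bound on its joint excess risk $\Delta_n$. Suppose there are $p$ features and $K$ classes, and the optimal encoder and head have Hölder orders $\beta_g$ and $\beta_f$. Put $s_f=\min\{\beta_f,1\}$. The main theorem of Shi et al. states that, up to logarithms,
$$
\mathbb E\Delta_n\lesssim n^{-\beta_f/(2\beta_f+p)}+n^{-s_f\beta_g/(2\beta_g+p)}+n^{-\beta_g/(2\beta_g+p)}.\tag{1}
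$$
We show that this rate is never optimal and identify its replacement. Define
$$
\beta=\min\{\beta_f,\,s_f\beta_g\},\qquad a_n=n^{-2\beta/(2\beta+p)} .
$$
The right side of (1) is at least $\sqrt{a_n}$. Table 1 summarizes the results.

**Contributions.**

1. We show that the joint excess risk is the sum of two nonnegative excess risks, one for prediction and one for the penalty.
2. We attain the rate $a_n$ when $\mu=0$ and the rate $a_n+n^{-1/2}+n^{-\beta_g/p}$ when $\mu>0$. No identifiability, growth or density assumption is added.
3. We prove a lower bound for each of the three terms. For the third, we construct a distribution whose optimal representation must resolve about $\log n$ geometric scales.
4. We show that the third term disappears for binary targets with atomless features. We also square the first two terms of (1) for the original estimator.

**Table 1.** Minimax rates for the joint excess risk. The second and third rows assume large enough Hölder radii. At $\beta_g=p/2$, the second row holds up to a factor $\log n$.

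| Setting | Rate | Bounds match up to |
|---|---|---|
| $\mu=0$ | $a_n$ | constants |
| $\mu>0,\ \beta_g>p/2$ | $a_n+n^{-1/2}$ | constants |
| $\mu>0,\ \beta_g<p/2,\ K\ge3,\ p\ge2$ | $a_n+n^{-\beta_g/p}$ | $\log^6n$ |
| $\mu>0,\ \beta_g<p/2,\ K=2$, atomless features | $a_n$ | constants |

## 2 Related work

**Dependence-regularized encoders.** The closest result is (1), and we know of no earlier improvement or lower bound for that objective. Huang et al. (2024) analyze deep dimension reduction by distance covariance. Zhou et al. (2025) add a fairness penalty and obtain the rate $n^{-\beta_g/(2\beta_g+p)}$ without a jointly trained head. Faster rates are known for criteria based on martingale difference divergence, which are polynomial in the encoder (Chen et al., 2024; Ge et al., 2026). Ge et al. use a Bernstein condition that follows from an eigengap. The DFL penalty is nonsmooth and need not satisfy such a condition.

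**Fast rates for prediction.** Cross-entropy rates for networks are studied by Bos and Schmidt-Hieber (2022) and Zhang et al. (2024). The index $\beta$ is the effective smoothness of a composition, as in Schmidt-Hieber (2020). Our empirical-process tools are standard: chaining, the block representation of Hoeffding (1963), and the offset symmetrization of Liang et al. (2015). The decomposition lets us apply a fast-rate argument to one part of an objective whose other part may have no curvature.

**Representation geometry.** We use the Hilbert-space form of distance covariance (Lyons, 2013). Gitiaux and Rangwala (2021) show that representations retaining too much information about the input cannot be certified fair from samples; our decomposition reflects a related phenomenon. The multiscale lower bound borrows two ideas from discrete geometry. Attractive and repulsive energies can make a configuration rigid (Connelly, 1982), and combinatorial constraints can force very small distances (Goodman et al., 1990).

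## 3 The DFL framework

We observe $n$ independent copies of $(X,Y,Z)$, with features $X\in\mathcal X=[0,1]^p$, label $Y\in\{1,\dots,K\}$, $K\ge2$, and sensitive attribute $Z\in\mathbb R^d$. Let $\mathbb B_g\subset\mathbb R^p$ and $\mathbb B_f\subset\mathbb R^K$ be the closed centered balls of radii $B_g,B_f>0$. An *encoder* is a measurable map $g:\mathcal X\to\mathbb B_g$. A *head* is a measurable map $f:\mathbb R^p\to\mathbb B_f$.

### 3.1 Distance covariance

For independent copies $(U_i,V_i)$ of a bounded pair, the squared distance covariance (Székely et al., 2007) is
$$
\mathrm{DC}(U,V)=\mathbb E\big[\|U_1-U_2\|\big(\|V_1-V_2\|-2\|V_1-V_3\|+\|V_3-V_4\|\big)\big].\tag{2}
$$
It is estimated by the corresponding $U$-statistic of order four.

Each Euclidean space has a map $\psi$ into a separable Hilbert space with $\|\psi(r)-\psi(r')\|^2=\|r-r'\|$. For any such maps (Lyons, 2013),
$$
\mathrm{DC}(U,V)=4\,\|\mathrm{Cov}(\psi(U),\psi(V))\|_{\rm HS}^2 .\tag{3}
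$$

The conditional version is $\mathrm{DC}(Z,V\mid Y)=\sum_k\pi_k\mathrm{DC}(Z,V\mid Y=k)$, where $\rho_k=\mathbb P(Y=k)$ and $\pi_k=\rho_k^4/\sum_j\rho_j^4$. Its estimator averages the within-class $U$-statistics with weights $w_{n,k}=\binom{n_k}4/\sum_j\binom{n_j}4$, where $n_k$ is the size of class $k$.

### 3.2 The joint objective

Let $\ell(y,u)=-\log\mathrm{Softmax}(u)_y$ and $\mathcal L_{\rm ce}(h)=\mathbb E\,\ell(Y,h(X))$. Write $\mathbf e_Y$ for the one-hot label. The independence objective is
$$
\mathcal L(g,f)=\mathcal L_{\rm ce}(f\circ g)+\mathcal L_{\rm DC}(g),\qquad
\mathcal L_{\rm DC}(g)=\lambda\,\mathrm{DC}(Z,g(X))-\mu\,\mathrm{DC}(\mathbf e_Y,g(X)).
$$
The separation objective uses $\mathrm{DC}(Z,g(X)\mid Y)$ in the $\lambda$ term. Every result below holds for both objectives. The empirical versions are $\mathcal L_n$ and $\widehat{\mathcal L}_{\rm DC}$.

## 4 Theoretical analysis

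We first describe the oracle, then give upper and lower bounds, and finally return to the original estimator. Proofs are in the appendix.

### 4.1 The oracle and the joint excess risk

For $s=k+a$ with $k\in\mathbb N_0$ and $a\in(0,1]$, the Hölder ball $H^s(D,B)$ contains the functions on $D$ whose derivatives of order at most $k$ are bounded by $B$ and whose derivatives of order $k$ are $a$-Hölder with constant $B$. The two assumptions are those of Shi et al.

**Assumption 4.1 (Bounded data).** $X\in[0,1]^p$ and $\|Z\|\le B_Z$ almost surely.

**Assumption 4.2 (Oracle smoothness).** The objective $\mathcal L$ has a minimizer $(g_0,f_0)$ over all encoders and heads such that the coordinates of $g_0$ lie in $H^{\beta_g}(\mathcal X,B_{g0})$ and those of $f_0$ lie in $H^{\beta_f}([-B_g,B_g]^p,B_{f0})$.

The dimensions, weights, smoothness orders and positive bounds are fixed. Constants $c,C>0$ depend only on them, as does the meaning of "large $n$". Let $\mathcal P$ be the set of laws satisfying both assumptions, and let $\mathcal P_{\rm c}\subset\mathcal P$ contain those for which $X$ has no atoms. Define
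$$
\Delta_n=\mathcal L(\widehat g_n,\widehat f_n)-\mathcal L(g_0,f_0),\qquad
\mathfrak M_n(\mathcal P)=\inf_{(\widehat g_n,\widehat f_n)}\ \sup_{P\in\mathcal P}\mathbb E_P\Delta_n .
$$
The infimum runs over all estimators, including randomized ones.

For $h:\mathcal X\to\mathbb B_f$ and an encoder $g$, put
$$
\mathcal E(h)=\mathcal L_{\rm ce}(h)-\inf_{h':\mathcal X\to\mathbb B_f}\mathcal L_{\rm ce}(h'),\qquad
\mathcal D(g)=\mathcal L_{\rm DC}(g)-\inf_{g'}\mathcal L_{\rm DC}(g').
$$

**Theorem 4.3 (Decoupling).** *Given an encoder $g$, a measurable $h:\mathcal X\to\mathbb B_f$ and $\epsilon>0$, one can construct an encoder $g'$ and a head $f'$, without knowing the data law, such that $\|g'-g\|_\infty\le\epsilon$ and $\|f'\circ g'-h\|_\infty\le\epsilon$. Consequently, under Assumption 4.1, every pair satisfies*
$$
\mathcal L(g,f)-\inf\mathcal L=\mathcal E(f\circ g)+\mathcal D(g).\tag{4}
$$

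An arbitrarily small perturbation of the encoder can therefore carry any prediction to the head. A pair is an oracle exactly when both terms in (4) vanish.

### 4.2 Joint estimation and minimax excess risk

Let $\vartheta_n=\log n$ if $\beta_g=p/2$, and $\vartheta_n=1$ otherwise.

**Theorem 4.4 (Non-asymptotic upper bound).** *There are finite classes $\mathcal G_n$ of ReLU encoders and $\mathcal F_n$ of ReLU heads, with at most two hidden layers and width polynomial in $n$, such that for large $n$ any minimizer of $\mathcal L_n$ over $\mathcal G_n\times\mathcal F_n$ satisfies*
$$
\sup_{P\in\mathcal P}\mathbb E\Delta_n\le
\begin{cases}
C a_n,&\mu=0,\\
C\big(a_n+\vartheta_nn^{-1/2}+n^{-\beta_g/p}\big),&\mu>0.
\end{cases}\tag{5}
$$
*The classes use one random grid shift, drawn independently of the data and included in the expectation.*

Each of the exponents $2\beta/(2\beta+p)$, $1/2$ and $\beta_g/p$ exceeds $\beta/(2\beta+p)$. Thus (5) improves (1) by a power of $n$ for all parameter values. For example, when $p=4$ and $\beta_g=\beta_f=2$, the exponent rises from $1/4$ to $1/2$.

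We say that the *radii are large* if $B_{f0}\ge B_f$ and $B_{g0}\ge C_0B_g$, for a suitable constant $C_0=C_0(\beta_g,p)$.

**Theorem 4.5 (Minimax lower bounds).** *The following hold for large $n$.*

*(a) For every $\mu\ge0$, $\ \mathfrak M_n(\mathcal P_{\rm c})\ge c\,a_n$.*

*(b) If $\mu>0$ and the radii are large, then $\mathfrak M_n(\mathcal P_{\rm c})\ge c\,n^{-1/2}$.*

*(c) If in addition $K\ge3$ and $p\ge2$, then $\mathfrak M_n(\mathcal P)\ge c\,n^{-\beta_g/p}(\log n)^{-6}$.*

Since $\mathcal P_{\rm c}\subset\mathcal P$, the conditions of (c) give, up to logarithms,
$$
\mathfrak M_n(\mathcal P)\asymp n^{-\min\{2\beta/(2\beta+p),\ 1/2,\ \beta_g/p\}}\qquad\text{for all }\beta_g,\beta_f>0.
$$
The first term is the cost of estimating the class probabilities. The second is the cost of deciding whether the label reward outweighs the fairness penalty. The third comes from assigning unobserved inputs to two nearby representation values that cannot be merged cheaply.

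Some condition on the radii is necessary. If $\sqrt pB_{g0}<B_g$, then $tg_0$ is an encoder for all $t$ near one. The identity $\mathcal L_{\rm DC}(tg_0)=t\mathcal L_{\rm DC}(g_0)$ then forces $\inf\mathcal L_{\rm DC}=0$, and the proof for $\mu=0$ gives the rate $a_n$.

### 4.3 Binary targets

**Theorem 4.6 (Minimax rate for two classes).** *Let $K=2$ and $\mu>0$. For large $n$,*
$$
\mathfrak M_n(\mathcal P_{\rm c})\le C\big(a_n+\vartheta_nn^{-1/2}\big).
$$
*In particular, $\mathfrak M_n(\mathcal P_{\rm c})\asymp a_n$ whenever $\beta<p/2$. For large radii the bound is sharp up to $\vartheta_n$ at every smoothness level.*

With two classes the label term has rank one. For atomless features, this reduces the penalty problem to a quadratic problem for one scalar function. When $\beta<p/2$, the resulting exponent is at least twice that of (1).

### 4.4 The original estimator and downstream performance

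Shi et al. minimize $\mathcal L_n$ over all bounded ReLU networks of fixed depth and widths of order $N_g\log(8N_g)$ and $N_f\log(8N_f)$, where $N_g\asymp n^{p/(4\beta_g+2p)}$ and $N_f\asymp n^{p/(4\beta_f+2p)}$.

**Theorem 4.7 (Sharper bound for the original estimator).** *If the constants in these depths and widths are large enough, then up to logarithmic factors*
$$
\sup_{P\in\mathcal P}\mathbb E\Delta_n\lesssim n^{-2\beta_f/(2\beta_f+p)}+n^{-2s_f\beta_g/(2\beta_g+p)}+n^{-\beta_g/(2\beta_g+p)} .
$$

All of our upper bounds pass directly to predictive risk, because both terms in (4) are nonnegative.

**Corollary 4.8 (Cross-entropy calibration).** *Every estimator satisfies*
$$0\le\mathcal L_{\rm ce}(\widehat f_n\circ\widehat g_n)-\mathcal L_{\rm ce}(f_0\circ g_0)\le\Delta_n.$$

The corresponding bound of Shi et al. has an additional representation-error term, which they control through identifiability and local growth.

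**Remark 4.9 (Interpretation of the oracle).** By (4), $f_0\circ g_0$ minimizes cross-entropy among bounded logit maps, whatever the value of $\lambda$. A small joint excess risk therefore does not show that the fitted predictions are fair. This is consistent with the inheritance bounds of Shi et al., which restrict the norm of the head. The heads constructed for Theorems 4.4 and 4.6 can be very steep, and we do not propose them as fairness interventions.

## 5 Conclusion

The DFL objective separates into a prediction problem and a penalty problem. Treating them separately improves (1) at every smoothness level and gives the minimax rates in Table 1.

The logarithmic gaps remain open. For large radii, the exponent over the full class $\mathcal P$ is undetermined only when $n^{-\beta_g/p}$ dominates (5) and either $p=1$ or $K=2$. In the latter case, Theorem 4.6 settles atomless features. The construction for Theorem 4.5(c) uses atoms, and we do not know whether that bound holds over $\mathcal P_{\rm c}$. Our estimators use the smoothness parameters and exact minimization, and we make no computational claim.

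# Appendix

## A Decoupling and upper bounds

The loss $\ell$ is $\sqrt2$-Lipschitz in the logits. From (2) and $\pi_k\le K^3\rho_k^4$,
$$
\begin{aligned}
|\mathcal L_{\rm DC}(g)-\mathcal L_{\rm DC}(g')|&\le C\,\mathbb E\|g(X)-g'(X)\|,\\
|\widehat{\mathcal L}_{\rm DC}(g)-\widehat{\mathcal L}_{\rm DC}(g')|&\le C\max_i\|g(X_i)-g'(X_i)\|.
\end{aligned}\tag{A.1}
$$

### A.1 Proof of Theorem 4.3

Let $u_1,\dots,u_m$ be an $\epsilon$-net of $\mathbb B_f$. Choose pairwise disjoint finite $\epsilon$-nets $\mathcal C_1,\dots,\mathcal C_m\subset\mathbb B_g$, for instance by perturbing one $\epsilon/2$-net.

Given $x$, let $u_j$ be nearest to $h(x)$, and let $g'(x)$ be the point of $\mathcal C_j$ nearest to $g(x)$. Break ties in a fixed order. Set $f'=u_j$ on $\mathcal C_j$ and $f'=0$ elsewhere. This pair has the stated properties.

Letting $\epsilon\to0$ and using (A.1) gives $\inf\mathcal L\le\inf\mathcal L_{\rm ce}+\inf\mathcal L_{\rm DC}$. The reverse inequality is immediate, and (4) follows. ∎

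### A.2 An oracle inequality

Write $h_0=f_0\circ g_0$. Let $\mathcal E_n(h)$ be the sample mean of $\ell(Y,h(X))-\ell(Y,h_0(X))$, and let $J$ be the projection of $\mathbb R^K$ onto $\mathbf 1^\perp$. Let $\Pi$ be the projection onto $\mathbb B_f$, and put $\Pi_\epsilon(u)=\Pi((1+2\epsilon/B_f)u)$.

For a function class $\mathcal A$, let $\mathcal N(t,\mathcal A)$ be its largest $t$-covering number in the maximum distance over $n$ input points.

**Lemma A.1 (Predictive part).**

*(i) Every $h:\mathcal X\to\mathbb B_f$ satisfies $\mathcal E(h)\ge c\,\mathbb E\|J(h-h_0)(X)\|^2$.*

*(ii) If $h:\mathcal X\to\mathbb R^K$ and $\|h-h_0\|_\infty\le\epsilon\le B_f/2$, then $\mathcal E(\Pi_\epsilon\circ h)\le C\epsilon^2$.*

*(iii) For any class $\mathcal A$ of $\mathbb B_f$-valued maps, $\mathbb E\sup_{\mathcal A}(\mathcal E-2\mathcal E_n)\le C\{1+\log\mathcal N(1/n,\mathcal A)\}/n$.*

*Proof.* By (4), $\mathcal E(h_0)=0$. Hence, for almost every $x$, the vector $h_0(x)$ minimizes $u\mapsto\mathbb E[\ell(Y,u)\mid X=x]$ on $\mathbb B_f$. The Hessian of this function is $\mathrm{diag}(s)-ss^\top$ with $s=\mathrm{Softmax}(u)$. On $\mathbb B_f$ it lies between $cJ$ and the identity. The linear Taylor term at a constrained minimum is nonnegative, which proves (i).

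For (ii), put $u_0=h_0(x)$ and $u=\Pi_\epsilon(h(x))$, so that $\|u-u_0\|\le4\epsilon$. If $\|u_0\|<B_f$, the gradient at $u_0$ vanishes. If $\|u_0\|=B_f$, the gradient is $-tu_0$ with $0\le t\le\sqrt2/B_f$. In that case $\|u\|=B_f$ too, because $(1+2\epsilon/B_f)(B_f-\epsilon)\ge B_f$. The linear term is then $\frac t2\|u-u_0\|^2$. In both cases the conditional excess risk is at most $C\epsilon^2$.

For (iii), put $\xi=\ell(Y,h(X))-\ell(Y,h_0(X))$. Since $|\xi|\le\sqrt2\|J(h-h_0)\|$, part (i) gives $P\xi^2\le bP\xi$ for a constant $b$. Set $\zeta=2\xi-\xi^2/(2b)$, so that $|\zeta|\le C|\xi|$. With $P_n$ the empirical measure,
$$
P\xi-2P_n\xi\le(P-P_n)\zeta-\tfrac1{2b}(P+P_n)\xi^2\le(P-P_n)\zeta-c(P+P_n)\zeta^2 .
$$
Introduce a ghost sample and independent random signs $\sigma_i$. The expected supremum is then at most $2\mathbb E\sup n^{-1}\sum_i(\sigma_i\zeta_i-c\zeta_i^2)$. Given the data, replace $\mathcal A$ by a $1/n$-cover at cost $C/n$. Each member of the cover satisfies $\mathbb E_\sigma\exp\{2c\sum_i(\sigma_i\zeta_i-c\zeta_i^2)\}\le1$. Summing over the cover and applying Jensen's inequality proves (iii). ∎

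**Lemma A.2 (Penalty part).** *For a class $\mathcal A$ of encoders, let $\Xi(\mathcal A)=\sup_{\mathcal A}|\widehat{\mathcal L}_{\rm DC}-\mathcal L_{\rm DC}|$. For $n\ge8K$ and $0\le\alpha\le1$,*
$$
\mathbb E\,\Xi(\mathcal A)\le C\alpha+\frac C{\sqrt n}\int_\alpha^2\sqrt{1+\log\mathcal N(t,\mathcal A)}\,dt .
$$
*The same bound holds for a class of functions $v:\mathcal X\to[0,1]$ when each distance $\|g(x)-g(x')\|$ is replaced by $(v(x)-v(x'))^2$.*

*Proof.* A $U$-statistic of order four is an average, over permutations, of means of $\lfloor n/4\rfloor$ independent blocks. By Jensen's inequality it suffices to treat one such mean. Its kernel is bounded and Lipschitz in the four function values. Symmetrization and Dudley's entropy integral therefore give the bound.

For separation, condition on the labels and apply this argument within each class. Since $\sum_j\binom{n_j}4\ge cn^4$, we have $w_{n,k}\le C(n_k/n)^4$. Hence $w_{n,k}n_k^{-1/2}\le Cn^{-1/2}$ for $n_k\ge4$. Finally, $|w_{n,k}-\pi_k|\le C(\max_j|n_j/n-\rho_j|+1/n)$, which has mean $O(n^{-1/2})$. ∎

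Now let $(\widehat g,\widehat f)$ minimize $\mathcal L_n$ over $\mathcal G\times\mathcal F$, and fix $(\bar g,\bar f)$ in that class. Minimality gives
$$
\mathcal E_n(\widehat f\circ\widehat g)+\mathcal D(\widehat g)\le\mathcal E_n(\bar f\circ\bar g)+\mathcal D(\bar g)+2\Xi(\mathcal G).
$$
By (4) and $\mathcal D\ge0$, we also have $\Delta_n\le\mathcal E(\widehat f\circ\widehat g)+2\mathcal D(\widehat g)$. Combining the two inequalities,
$$
\mathbb E\Delta_n\le2\mathcal E(\bar f\circ\bar g)+2\mathcal D(\bar g)+\mathbb E\sup_{\mathcal F\circ\mathcal G}(\mathcal E-2\mathcal E_n)+4\,\mathbb E\,\Xi(\mathcal G).\tag{A.2}
$$

### A.3 Proof of Theorem 4.4

Let $\mathcal U$ be the set of encoders with the smoothness in Assumption 4.2. Let $\mathcal H$ be the set of compositions $f\circ u$, where $u\in\mathcal U$ and $f$ is a head with the smoothness in that assumption.

A Hölder ball of order $s$ on a $p$-dimensional cube has sup-norm entropy at most $Ct^{-p/s}$ at scale $t$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Covering heads at scale $t$ and encoders at scale $t^{1/s_f}$ shows that $\mathcal H$ has entropy at most $Ct^{-p/\beta}$. Put $\epsilon=\sqrt{a_n}$ and take an $\epsilon/2$-net $\mathcal H_\epsilon$ of $\mathcal H$ with $\log|\mathcal H_\epsilon|\le Cna_n$.

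*The grid.* Choose an integer $R$, polynomial in $n$, such that all members of $\mathcal U$ and $\mathcal H$ vary by at most $C/n$ on cubes of side $1/R$. Draw $\zeta$ uniformly from $[0,1]$ and define the cell index
$$
\iota(x)=\sum_{l=1}^p(R+1)^{l-1}\lfloor Rx_l+\zeta\rfloor .
$$
Replace each jump of the floor function by a linear ramp of length $n^{-2}$. This gives a one-hidden-layer network $\tilde\iota$ that equals $\iota$ outside a set $\Omega$ with $\mathbb E_\zeta P_X(\Omega)\le p/n^2$. Pick a point $x_j$ in each nonempty cell. Pick also pairwise disjoint $1/n$-nets $\mathcal C_j\subset\mathbb B_g$, each of size $O(n^p)$.

*The networks.* For $u\in\mathcal U$, send $j$ to the point of $\mathcal C_j$ nearest to $u(x_j)$. Interpolate linearly in $j$, with constant extension, and compose with $\tilde\iota$. Call the result $g^u$.

For $h\in\mathcal H_\epsilon$, prescribe $f^h=\Pi_\epsilon(h(x_j))$ on $\mathcal C_j$. Extend $f^h$ by applying a linear functional that is injective on $\bigcup_j\mathcal C_j$ and interpolating in the same way.

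By convexity, these networks take values in $\mathbb B_g$ and $\mathbb B_f$. They form finite classes $\mathcal G_n$ and $\mathcal F_n$ with the stated depth and width. For $x\notin\Omega$,
$$
\|g^u(x)-u(x)\|\le C/n,\qquad f^h(g^u(x))=\Pi_\epsilon(h(x_{\iota(x)})).\tag{A.3}
$$
The second expression does not depend on $u$.

*The risk.* With probability at least $1-p/n$, no sample point lies in $\Omega$. All quantities in (A.2) are bounded. By (A.1) and (A.3), we may therefore replace $g^u$ by $u$, and $f^h\circ g^u$ by $\Pi_\epsilon(h(x_{\iota(\cdot)}))$, at expected cost $C/n$.

As comparator, take $u=g_0$ and $h$ within $\epsilon/2$ of $h_0$. For large $n$, the map $h(x_{\iota(\cdot)})$ is within $\epsilon$ of $h_0$. Lemma A.1(ii) bounds the first two terms of (A.2) by $Ca_n$. Lemma A.1(iii), applied given $\zeta$, bounds the third by $Ca_n$. Lemma A.2 with $\alpha=n^{-\beta_g/p}$ gives
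$$\mathbb E\,\Xi(\mathcal U)\le C(\vartheta_nn^{-1/2}+n^{-\beta_g/p}).$$
This proves (5) for $\mu>0$.

If $\mu=0$, then $\inf\mathcal L_{\rm DC}=0$. Keep only the encoder $g^u$ with $u=0$. Its norm is at most $1/n$, so both $\mathcal D(g^u)$ and $\Xi(\mathcal G_n)$ are $O(1/n)$. The predictive terms are unchanged. ∎

### A.4 Proof of Theorem 4.7

We use two published facts.

- A function in a Hölder ball of order $s$ on an $m$-dimensional cube is uniformly approximated within $CN^{-2s/m}$ by a ReLU network of constant depth and width $CN\log(8N)$ (Jiao et al., 2023, Corollary 3.1).
- Bounded networks with a fixed architecture of constant depth and $S$ parameters satisfy $\log\mathcal N(t,\cdot)\le CS\log S\,\log(Cn/t)$ (Bartlett et al., 2019; Anthony and Bartlett, 1999, Theorem 12.2).

By the second fact and Lemmas A.1–A.2, the stochastic terms of (A.2) are at most $(N_f^2+N_g^2)/n+N_g/\sqrt n$, up to logarithms.

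Put $\epsilon_g=N_g^{-2\beta_g/p}$ and $\epsilon_f=N_f^{-2\beta_f/p}$. Approximate $g_0$ and divide by $1+C\epsilon_g$ to obtain a network encoder $\bar g$ within $C\epsilon_g$ of $g_0$. Then $\mathcal D(\bar g)\le C\epsilon_g$. Approximate $f_0$ within $C\epsilon_f$ by a network $\tilde f$ whose input is first clipped to $[-B_g,B_g]^p$. Then
$$\|\tilde f\circ\bar g-h_0\|_\infty\le\epsilon:=C(\epsilon_f+\epsilon_g^{s_f}).$$

The projection $\Pi(u)=B_fu/\sqrt{\max\{\|u\|^2,B_f^2\}}$ is composed of two $C^\infty$ maps and one exact ReLU operation. Apply the first fact to these two maps with a large order $s$. This approximates $\Pi$ on any fixed cube within $C\epsilon_f^2$, at constant depth and width $CN_f\log(8N_f)$. After division by $1+C\epsilon_f^2$, we obtain a network head $\bar f$ within $C\epsilon_f^2$ of $\Pi_\epsilon\circ\tilde f$.

Lemma A.1(ii) now gives $\mathcal E(\bar f\circ\bar g)\le C(\epsilon_f^2+\epsilon_g^{2s_f})$. Substituting $N_f$ and $N_g$ in (A.2) proves the theorem. ∎

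## B Lower bounds

### B.1 Distributions with a prescribed penalty

Take $m$ *types*, with feature laws $\nu_1,\dots,\nu_m$ on disjoint sets. Give them positive label probability vectors $\eta_1,\dots,\eta_m$ with average $\rho$. Take vectors $b_1,\dots,b_L\in\mathbb R^m$ with zero sums and $\max|b_{li}|\le\frac12\min\eta_{iy}$.

On one coordinate axis of $\mathbb R^d$, put $z_{l,+}=(2l-1)B_Z/(2L)$ and $z_{l,-}=lB_Z/L$. Draw $(I,Y,Z)$ from
$$
\mathbb P(I=i,Y=y,Z=z_{l,\pm})=\frac{\eta_{iy}\pm\rho_yb_{li}}{2Lm},
$$
and then draw $X\sim\nu_I$. Given $I=i$, the label has law $\eta_i$.

**Lemma B.1.** *With $v_i=\int\psi\circ g\,d\nu_i$, both objectives satisfy*
$$
\mathcal L_{\rm DC}(g)=\frac{\lambda B_Z}{2L^3m^2}\sum_l\Big\|\sum_ib_{li}v_i\Big\|^2-\frac{2\sqrt2\,\mu}{m^2}\sum_y\Big\|\sum_i(\eta_{iy}-\rho_y)v_i\Big\|^2.\tag{B.1}
$$

*Proof.* In (3), embed $z$ as the function $\mathbf 1\{z\le\cdot\}\in L^2[0,B_Z]$. The covariance of $\mathbf 1\{Z=z_{l,\pm}\}$ with $\psi(g(X))$ is $\pm(2Lm)^{-1}\sum_ib_{li}v_i$, both marginally and given $Y=y$. The covariance of $\mathbf 1\{Z\le t\}$ with $\psi(g(X))$ therefore equals $(2Lm)^{-1}\sum_ib_{li}v_i$ for $t\in[z_{l,+},z_{l,-})$ and vanishes elsewhere. Integrating its squared norm gives the first term. Embedding $\mathbf e_y$ as $2^{-1/4}\mathbf e_y$ gives the second. ∎

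For $m=2$, $L=1$ and $b_1=(b,-b)$, the formula becomes
$$
\mathcal L_{\rm DC}(g)=\tfrac18\big(\lambda B_Zb^2-\sqrt2\mu\|\eta_1-\eta_2\|^2\big)\|v_1-v_2\|^2.\tag{B.2}
$$

We also use a *paired grid*. For even $R$, split a fixed cube into $R^p=2N$ equal cells and group them into $N$ pairs. The *core* of a cell is the concentric cube of half its side. Each $\omega\in\{0,1\}^N$ selects one cell from every pair.

Let $\nu_+^\omega$ and $\nu_-^\omega$ be uniform on the selected and unselected cores. Their average does not depend on $\omega$. A sum of rescaled smooth bumps gives a function $\varphi_\omega:\mathbb R^p\to[0,1]$ that equals one on the selected cores and vanishes outside the selected cells. Its Hölder norm of order $s$ is at most $C_sR^s$.

### B.2 Proof of Theorem 4.5(a)

Take $R\asymp n^{1/(2\beta+p)}$ and $\epsilon=c_1R^{-\beta}$. Use two types with feature laws $\nu_+^\omega,\nu_-^\omega$ and label vectors $\eta_{1,2}=K^{-1}\mathbf 1\pm\epsilon(\mathbf e_1-\mathbf e_2)$. Choose $b=O(\epsilon)$ so that (B.2) vanishes for all $g$. The centered logits $u_i=J\log\eta_i$ satisfy $\|u_i\|\le C\epsilon$ and $\|u_1-u_2\|\ge c\epsilon$.

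Fix a small $c_2>0$. If $\beta=\beta_f$, take
$$
g_0(x)=c_2x,\qquad f_0(r)=u_2+(u_1-u_2)\varphi_\omega(r/c_2).
$$
Otherwise $\beta=s_f\beta_g$, and we take
$$
g_0=c_2R^{-\beta_g}\varphi_\omega\mathbf e_1,\qquad f_0(r)=u_2+(u_1-u_2)\frac{\phi(r_1)}{(c_2R^{-\beta_g})^{s_f}} .
$$
Here $\phi(t)=t$ if $\beta_f\ge1$, and $\phi(t)=|t|^{\beta_f}$ otherwise. Set $f_0=0$ outside $[-B_g,B_g]^p$.

All norm bounds hold if we choose first $c_2$ and then $c_1$ small. The composition equals the true logit on the support of $X$, so the pair is an oracle. Each law thus lies in $\mathcal P_{\rm c}$.

Changing one bit of $\omega$ changes $h_0$ by at least $c\epsilon$ on a set of probability $1/N$. On that set, the conditional probabilities of $(Y,Z)$ are bounded below and change by $O(\epsilon)$. The Kullback–Leibler divergence between the two samples is therefore at most $Cn\epsilon^2/N\le Cc_1^2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12), together with (4) and Lemma A.1(i), gives $\max_\omega\mathbb E\Delta_n\ge c\epsilon^2\asymp a_n$. ∎

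### B.3 Proof of Theorem 4.5(b)

Let $\nu_1,\nu_2$ be uniform on two fixed separated cubes. Fix $u_0\perp\mathbf 1$ with $\|u_0\|=B_f$. Put $\eta_1=\mathrm{Softmax}(u_0)$ and $\eta_2=\eta_1+tu_0$, where $t>0$ is a small constant. The gradients of the two conditional risks at $u_0$ are $0$ and $-tu_0$. By convexity, the constant head $f_0=u_0$ minimizes cross-entropy under the bound $B_f$.

Let $b_0>0$ make (B.2) vanish. Define two laws by $b_\pm=(b_0^2\pm c_1n^{-1/2})^{1/2}$, which are admissible for small $t$ and large $n$. Their penalties are $\pm c'n^{-1/2}T(g)$, where $c'>0$ and $T(g)=\|v_1-v_2\|^2\in[0,2B_g]$.

A constant encoder attains $T=0$. A smooth encoder equal to $\pm B_g\mathbf e_1$ on the two cubes attains $T=2B_g$. Hence both laws lie in $\mathcal P_{\rm c}$ when the radii are large.

For any encoder, the two values of $\mathcal D$ sum to $2B_gc'n^{-1/2}$. The divergence between the two samples is $O(c_1^2)$, so their total variation distance is at most $1/2$ for small $c_1$. The two expected excess risks therefore sum to at least $B_gc'n^{-1/2}$. ∎

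### B.4 A rigid multiscale configuration

We construct a signed sum of distances whose minimizer has two nodes at distance about $2^{-k}$, and for which merging those nodes costs about $2^{-k}$.

All nodes lie in the unit ball of $\mathbb R^p$, with $p\ge2$. There are seven *frame* nodes $A_1,A_2,A_3,M_0,M_1,M_2,M_3$ and $2k-2$ *chain* nodes $T_1,S_2,T_2,\dots,T_{k-1},S_k$. We write $S_1$ for $A_2$. Let
$$
\tau(a,b,c)=\|a-b\|+\|b-c\|-\|a-c\|\ge0,
$$
which vanishes exactly when $b$ lies on the segment $[a,c]$. Put $d_{ij}=\|A_i-A_j\|$ and $t_A=3\sqrt3-\sum_{i<j}d_{ij}$. With the indices of $A$ taken modulo three, define
$$
\begin{aligned}
F_0&=\Lambda_0t_A+\sum_{i=1}^3\|M_0-A_i\|-3+\sum_{i=1}^3\big\{\tau(A_{i+1},M_i,A_{i+2})+\tau(A_i,M_0,M_i)\big\},\\
F_j&=\tau(M_1,T_j,M_3)+\tau(S_j,T_j,M_2)+\tau(M_1,S_{j+1},A_2)+\tau(S_{j+1},T_j,A_1),\\
\Phi&=\Lambda kF_0+F_1+\dots+F_{k-1}.
\end{aligned}
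$$

In the *ideal configuration*, $A_1A_2A_3$ is an equilateral triangle inscribed in a great circle, $M_0=0$, and $M_i$ is the midpoint of the side opposite $A_i$. Use affine coordinates with $M_1=(0,0)$, $A_2=(1,0)$ and $A_1=(0,1)$. Then $M_2=(-\frac12,\frac12)$ and $M_3=(\frac12,\frac12)$, and the ideal chain is
$$
S_j=\big((2^j-1)^{-1},0\big),\qquad T_j=(2^{-j-1},2^{-j-1}).
$$

Write $\Phi(r)=\text{const}+\sum_{i<j}w_{ij}\|r_i-r_j\|$, where $i,j$ range over all nodes. Define the quadratic forms
$$
q(v)=\sum_{i<j}w_{ij}(v_i-v_j)^2,\qquad q_A(v)=\sum_{i=1}^3(v_{A_i}-\bar v_A)^2,
$$
where $\bar v_A$ is the mean of the three values $v_{A_i}$.

**Lemma B.2.** *There are constants $\Lambda_0,\Lambda,\Lambda_1\ge1$ such that the following hold for large $k$.*

*(i) $\Phi\ge0$, with equality at the ideal configuration.*

*(ii) Every configuration satisfies $\Phi+\|S_k-M_1\|\ge c\,2^{-k}$.*

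*(iii) The form $q+\Lambda_1kq_A$ is positive semidefinite.*

*Proof of (i).* We have $\sum_{i<j}d_{ij}^2=3\sum\|A_i\|^2-\|\sum A_i\|^2\le9$. Hence
$$
\sum_{i<j}(d_{ij}-\sqrt3)^2\le2\sqrt3\,t_A .\tag{B.3}
$$
Near the equilateral triangle, the Fermat length $\min_x\sum\|x-A_i\|$ equals $(\frac12\sum d_{ij}^2+2\sqrt3\,\text{area})^{1/2}$. This is a smooth symmetric function of the side lengths, with value $3$ at $d_{ij}=\sqrt3$. Its linear Taylor term is a multiple of $t_A$ by symmetry, and its remainder is $O(t_A)$ by (B.3).

The Fermat length is therefore at least $3-Ct_A$ for small $t_A$. Since it is nonnegative, this holds for all $t_A$ after enlarging $C$. Taking $\Lambda_0=C+1$ gives $F_0\ge t_A\ge0$.

If $F_0=0$, the triangle is ideal and $M_0$ is its Fermat point, the origin. The $\tau$ terms then force the $M_i$ to be the midpoints. Thus $F_0$ vanishes exactly on the orthogonal images of the ideal frame.

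Given the ideal frame and the ideal $S_j$, the equation $F_j=0$ determines $T_j$ and then $S_{j+1}$ as intersections of distinct lines. The ideal points solve it, because
$$
T_j=(1-2^{-j})S_j+2^{-j}M_2=(1-2^{-j-1})S_{j+1}+2^{-j-1}A_1 .
$$

*Proof of (ii).* Suppose $\Phi\le\delta:=c_02^{-k}$, with $c_0\le1$ chosen below. It suffices to show that $\|S_k-M_1\|\ge e^{-1}2^{-k}$.

We use Łojasiewicz's inequality: for a nonnegative continuous semialgebraic function $F$ on a compact semialgebraic set, with nonempty zero set, the distance to that zero set is at most $CF^\gamma$ for some $\gamma\in(0,\frac12]$ (Bochnak et al., 1998, Corollary 2.6.7). Apply it to $F_0$, which does not depend on $k$. After an orthogonal map, the frame is within $\epsilon_k=C2^{-\gamma k}\ge\sqrt\delta$ of the ideal frame.

If $\tau(a,b,c)\le\delta$ and $u=(c-a)/\|c-a\|$, then for $w\in\{b-a,\,c-b\}$,
$$
\big\|w-\|w\|u\big\|^2=2\|w\|\big(\|w\|-\langle w,u\rangle\big)\le2\delta\|w\| .\tag{B.4}
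$$
Indeed, the two differences $\|w\|-\langle w,u\rangle$ are nonnegative and sum to $\tau(a,b,c)$.

In the ideal plane, let $e_\alpha$ be the unit vector at an angle of $\alpha$ degrees. The ideal directions from $M_1$ to $A_2,M_3,A_1,M_2$ are $e_0,e_{60},e_{90},e_{120}$. For $j\ge2$, consider a step $x\to y$ of either kind:

| Step | $e$ | $e'$ | $e''$ | $\theta$ |
|---|---|---|---|---|
| $S_j\to T_j$ | $e_0$ | $e_{60}$ | $e_{120}$ | $1$ |
| $T_j\to S_{j+1}$ | $e_{60}$ | $e_0$ | $-e_{90}$ | $1/2$ |

Put $s=\|x-M_1\|$, $s'=\|y-M_1\|$ and $\kappa=\epsilon_k+s+\sqrt{\delta/s}$. Assume that $s>0$ and that $\kappa$ is below a small constant. Then (B.4) gives
$$
x-M_1=se+E_1,\qquad y-M_1=s'e'+E_2,\qquad y-x=\|y-x\|e''+E_3,
$$
with $\|E_i\|\le C(s+s')\kappa$.

The first two relations come from the $\tau$ terms that begin at $M_1$. The third comes from $\tau(x,y,M_2)$ or $\tau(y,x,A_1)$. In either case, (B.4) shows that $u$ is within $O(\sqrt\delta)$ of the direction from $x$ to that frame node. This direction is within $O(\epsilon_k+s)$ of $e_{120}$ or $e_{90}$, respectively.

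Take inner products with the unit normal to $e''$ in the ideal plane. This gives $|s'-\theta s|\le C(s+s')\kappa$, and hence
$$
|\log(s'/(\theta s))|\le C_1\kappa .\tag{B.5}
$$

For a chain node $x$ with index $j$, put $Y_x=\log(2^j\|x-M_1\|)$. By (B.5), each step changes this quantity by at most $C_1\kappa$.

Fix $j_0\ge2$. The ideal value of $Y_{S_{j_0}}$ is $\log\{\frac{\sqrt3}2/(1-2^{-j_0})\}$, which lies in $[-\frac14,\frac14]$. The function $F_0+\dots+F_{j_0-1}$ involves a fixed number of nodes and vanishes only at ideal configurations. By compactness, $|Y_{S_{j_0}}|\le\frac12$ for large $k$.

While $|Y_x|\le1$, a step at index $j$ has $\kappa\le C(\epsilon_k+2^{-j}+\sqrt{\delta2^j})$. These bounds, summed over $j_0\le j<k$, total at most
$$
C\big(k\epsilon_k+2^{-j_0}+\sqrt{c_0}\big).
$$
Choose $j_0$ large, $c_0$ small, and then $k$ large, so that this total is below both $1/(2C_1)$ and the threshold for (B.5). Induction along the chain gives $|Y_{S_k}|\le1$, as required.

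*Proof of (iii).* A term $\tau(a,b,c)$ contributes $2(v_b-v_a)(v_b-v_c)$ to the quadratic form. Both $q$ and $q_A$ are invariant under adding constants. We may therefore assume $\bar v_A=0$, so that $q_A(v)=\|v_A\|^2$.

When $v_A=0$, the form of $F_0$ is
$$
9v_{M_0}^2+\sum_{i=1}^3\big(2v_{M_i}^2-2v_{M_0}v_{M_i}\big)\ge\|v_M\|^2 .
$$
For general $v_A$, Young's inequality bounds it below by $\frac12\|v_M\|^2-C\|v_A\|^2$.

When all frame values vanish, the form of $\sum_{j\ge1}F_j$ is
$$
\sum_{j<k}\big\{6v_{T_j}^2+2v_{S_{j+1}}^2-2v_{T_j}(v_{S_j}+v_{S_{j+1}})\big\}\ge\sum_{j<k}\big(2v_{T_j}^2+v_{S_{j+1}}^2\big).
$$
Here we used $2|xy|\le2x^2+y^2/2$ and $v_{S_1}=0$. Each chain node occurs in a bounded number of terms. For general frame values, Young's inequality therefore bounds this form below by $-C_2k(\|v_M\|^2+\|v_A\|^2)$. Take $\Lambda=\max\{1,2C_2\}$ and then $\Lambda_1$ large. ∎

### B.5 Proof of Theorem 4.5(c)

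Take an even $R\asymp n^{1/p}$ with $N=R^p/2\ge2n$, and put $k=\lceil\beta_g\log_2R\rceil$. A star denotes an ideal position.

Fix a smooth map $g^\circ$ from $\mathcal X$ into the disc of radius $B_g$ in the ideal plane. We require it to equal $B_gM_1^*$ on a fixed subcube and to map the complement of that subcube onto the disc. Polar coordinates and a smooth cutoff provide such a map.

*The types.* For each node $i$, choose $x_i$ outside the subcube with $g^\circ(x_i)=B_gr_i^*$. Let $\nu_i$ be the point mass at $x_i$. Add two types, $+$ and $-$, with feature laws $\nu_\pm^\omega$ on a paired grid in the subcube. There are $m=2k+7$ types.

*The penalty.* By Lemma B.2(iii), the form
$$
G(v)=q(v)+\Lambda_1kq_A(v)+(v_--v_{M_1})^2+(v_+-v_{S_k})^2
$$
is positive semidefinite. It vanishes on constants, and its diagonal entries are $O(k)$. The rows $\tilde b_l$ of its symmetric square root therefore have zero sums and entries $O(\sqrt k)$.

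Put $\sigma=c_1k^{-6}$, $L=m$ and $b_l=\{2m^5\sigma/(\lambda B_Z)\}^{1/2}\,\tilde b_l$. Then $|b_{li}|\le C\sqrt{c_1}$. Give every type the uniform label distribution, except that
$$
\eta_{A_i}=K^{-1}\mathbf 1+t\big(\mathbf e_i-\tfrac13(\mathbf e_1+\mathbf e_2+\mathbf e_3)\big),\qquad t^2=\frac{\sigma\Lambda_1km^2}{2\sqrt2\,\mu}=O(k^{-3}).
$$
These choices are admissible for small $c_1$ and large $n$.

The two terms of (B.1) are $\sigma G$ and $-\sigma\Lambda_1kq_A$, applied to each Hilbert coordinate and summed. For the nodes, put $r_i=g(x_i)$, so that $\|v_i-v_j\|^2=\|r_i-r_j\|$. Up to an additive constant, $\mathcal L_{\rm DC}(g)$ therefore equals
$$
\sigma\big\{B_g\Phi(r/B_g)+\|v_--v_{M_1}\|^2+\|v_+-v_{S_k}\|^2\big\}.\tag{B.6}
$$

*The oracle.* Expression (B.6) is nonnegative and vanishes at
$$g_0=g^\circ+B_g(S_k^*-M_1^*)\varphi_\omega.$$
Hence it equals $\mathcal D(g)$. The map $g_0$ takes values in $\mathbb B_g$ by convexity. Since $\|S_k^*-M_1^*\|\le2R^{-\beta_g}$, its Hölder norm is at most $C_0B_g$.

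Each $A_i^*$ is a fixed distance from all other ideal nodes. Let $f_0$ be the sum of three fixed smooth bumps around the points $B_gA_i^*$, with peak values $J\log\eta_{A_i}=O(t)$. For large $n$ this head satisfies all norm bounds, and $f_0\circ g_0$ is the true logit. Thus every one of these laws belongs to $\mathcal P$.

*The risk.* Given an encoder $g$, put $s=\|r_{S_k}-r_{M_1}\|$ and
$$
\chi(r)=\frac{\langle\psi(r)-v_{M_1},\,v_{S_k}-v_{M_1}\rangle}{s}=\frac{\|r-r_{M_1}\|+s-\|r-r_{S_k}\|}{2s}\in[0,1].
$$
Set $\chi=0$ if $s=0$. Define
$$
\mathrm{err}=\int\chi\circ g\,d\nu_-^\omega+\int(1-\chi\circ g)\,d\nu_+^\omega\in[0,2].
$$
Project the last two differences in (B.6) onto $v_{S_k}-v_{M_1}$, whose squared norm is $s$. This shows that their squared norms sum to at least $s\,\mathrm{err}^2/2$. By Lemma B.2(ii),
$$
\mathcal D(g)\ge\tfrac14\sigma\,\{B_g\Phi(r/B_g)+s\}\,\mathrm{err}^2\ge c\,\sigma2^{-k}\,\mathrm{err}^2 .
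$$

Draw $\omega$ uniformly and take $g=\widehat g_n$. At least $N/2$ pairs of cells contain no sample point. Given the sample and the estimator's randomness, the bit of each such pair is still uniform. The conditional expected contribution of that pair to $\mathrm{err}$ is therefore exactly $1/N$. The other contributions are nonnegative, so $\mathbb E\,\mathrm{err}\ge1/2$.

By Jensen's inequality and (4),
$$
\max_\omega\mathbb E\Delta_n\ge c\,k^{-6}2^{-k}\ge c\,n^{-\beta_g/p}(\log n)^{-6}.\qquad∎
$$

## C Proof of Theorem 4.6

The lower bounds follow from Theorem 4.5(a) and (b). For the upper bound, fix a law in $\mathcal P_{\rm c}$.

For a bounded real function $v$, let $Q(v)$ be $\mathcal L_{\rm DC}$ with $\|g(x)-g(x')\|$ replaced by $(v(x)-v(x'))^2$. Equivalently, replace $\psi(g(X))$ by $v(X)$ in (3). Let $\widehat Q$ be the empirical version. The form $Q$ is invariant under adding constants, and
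$$
Q(v)=\iint W(x,x')\,v(x)v(x')\,dP_X(x)\,dP_X(x')
$$
for a symmetric kernel with $|W|\le C$. For separation, this bound uses $\pi_k/\rho_k^2\le K^3$. Put $Q_*=\inf_{0\le v\le1}Q(v)\le0$.

### C.1 Reduction to a scalar function

*Rounding.* Take $v:\mathcal X\to[0,1]$ and a finite partition of $\mathcal X$. Attach independent uniform variables $U_j\in[0,1]$ to the cells. On cell $j$, put $\tilde v(x)=\mathbf 1\{U_j\le v(x)\}$.

The encoder $g_v=B_g(2\tilde v-1)\mathbf e_1$ satisfies $\mathcal L_{\rm DC}(g_v)=2B_gQ(\tilde v)$. For points in different cells, $\mathbb E_U[\tilde v(x)\tilde v(x')]=v(x)v(x')$. Hence
$$
\mathbb E_U\mathcal L_{\rm DC}(g_v)\le2B_gQ(v)+C\varpi,\tag{C.1}
$$
where $\varpi$ is the probability that two independent features share a cell. As $P_X$ is atomless, $\varpi$ tends to zero with the mesh. Therefore $\mathcal L_{\rm DC}(g_0)\le2B_gQ_*$.

*Projection.* Since $K=2$, the label term depends only on the norm of the vector $\mathrm{Cov}(\mathbf 1\{Y=1\},\psi(g_0(X)))$. Let $e$ be a unit vector in its direction, chosen arbitrarily if it is zero. Put $w=\langle\psi\circ g_0,e\rangle$. Projection onto $e$ preserves the label term and cannot increase the sensitive term. Thus $Q(w)\le\mathcal L_{\rm DC}(g_0)$.

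Let $r_+$ and $r_-$ maximize and minimize $\langle\psi(r),e\rangle$ on $\mathbb B_g$. Put $D=\langle\psi(r_+)-\psi(r_-),e\rangle$, so that $D^2\le\|r_+-r_-\|\le2B_g$. The range of $w$ lies in an interval of length $D$. Consequently,
$$
2B_gQ_*\le D^2Q_*\le Q(w)\le\mathcal L_{\rm DC}(g_0)\le2B_gQ_* ,\tag{C.2}
$$
and equality holds throughout.

Suppose $Q_*<0$. Then $D^2=2B_g$. This forces $r_-=-r_+$, $\|r_+\|=B_g$ and $e=(\psi(r_+)-\psi(r_-))/D$. The function $v_0=(w-\langle\psi(r_-),e\rangle)/D$ attains $Q_*$. By polarization, it belongs to
$$
\mathcal V=\Big\{\frac12+\frac{\|u(\cdot)+r\|-\|u(\cdot)-r\|}{4B_g}:\ u\in\mathcal U,\ \|r\|=B_g\Big\}.
$$
If $Q_*=0$, the constant $v_0=\frac12\in\mathcal V$ attains $Q_*$. The class $\mathcal V$ does not depend on the data law, and its sup-norm entropy is at most $Ct^{-p/\beta_g}$.

### C.2 Estimation

Put $\delta=n^{-\beta_g/(2\beta_g+p)}$. Take a minimal $\delta$-net of $\mathcal V$ and compose its members with the map
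$$t\mapsto\min\{1,\max\{0,(t-\delta)/(1-2\delta)\}\}.$$
Call the resulting finite class $\mathcal V_n$. It contains a function $\bar v$ within $2\delta$ of $v_0$ that equals $v_0$ wherever $v_0\in\{0,1\}$.

First-order optimality gives $\int W(x,x')v_0(x')\,dP_X(x')=0$ for almost every $x$ with $0<v_0(x)<1$. The linear term of $Q(\bar v)-Q(v_0)$ therefore vanishes, and
$$
Q(\bar v)-Q_*=Q(\bar v-v_0)\le C\delta^2 .
$$

Let $\widehat v$ minimize $\widehat Q$ over $\mathcal V_n$. We have $\log\mathcal N(t,\mathcal V_n)\le C\max\{t,\delta\}^{-p/\beta_g}$ and $n^{-1/2}\delta^{1-p/(2\beta_g)}=\delta^2$. Lemma A.2 with $\alpha=0$ then gives
$$
\mathbb E\,Q(\widehat v)-Q_*\le C(\delta^2+\vartheta_nn^{-1/2}).
$$

Round $\widehat v$ on a grid whose cells have diameter less than $\min_{i\le n/2}\|X_{2i-1}-X_{2i}\|$. This minimum is positive almost surely. A fresh pair of features is exchangeable with the $\lfloor n/2\rfloor$ observed pairs, so $\mathbb E\varpi\le1/(\lfloor n/2\rfloor+1)$. By (C.1) and (C.2),
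$$
\mathbb E\,\mathcal D(g_{\widehat v})\le C(\delta^2+\vartheta_nn^{-1/2}).
$$

Finally, let $\widehat h$ minimize empirical cross-entropy over $\{\Pi_\epsilon\circ h:h\in\mathcal H_\epsilon\}$, with $\epsilon$ and $\mathcal H_\epsilon$ as in Section A.3. Lemma A.1 gives $\mathbb E\,\mathcal E(\widehat h)\le Ca_n$. Apply Theorem 4.3 to $(g_{\widehat v},\widehat h)$ with accuracy $1/n$. Since $\delta^2\le a_n$, the resulting encoder and head satisfy $\mathbb E\Delta_n\le C(a_n+\vartheta_nn^{-1/2})$ by (4). ∎
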